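\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Least Volume Recovers PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen, Diniz and Fuge that a linear \emph{Least Volume} (LV) autoencoder performs Principal Component Analysis (PCA). One change of latent coordinates shows that the optimal decoder is an isometry. One plane rotation then shows that its columns are the principal components. The proof needs no determinant, no induction and no form of the Eckart--Young theorem, and it allows singular covariance matrices and repeated eigenvalues. It also applies to every strictly increasing, strictly concave penalty summed over the latent variances.
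\end{abstract}

\section{Introduction}

The reconstruction error of a linear autoencoder does not determine its latent coordinates, since the decoder can undo any invertible linear change of them. \emph{Least Volume} \citep{chen2024compressing,chen2024least} selects coordinates by minimizing the product of the latent standard deviations while keeping the decoder 1-Lipschitz. The main theoretical result of \citet[\S3.4.1]{chen2024least} is that the selected coordinates are exactly those of PCA.

How much machinery does this require? The original proof first describes all minimizers of the reconstruction error, using the Eckart--Young theorem and the minimum-error characterization of PCA. It then minimizes the volume over this family with Hadamard's determinant inequality, and identifies the decoder's columns by an induction over eigenspaces. We avoid describing the family at all, and instead compare a solution with a few explicit competitors. Our contributions are:
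\begin{enumerate}
\item We prove the theorem in full (Proposition~\ref{prop:pca}). The only fact of matrix theory that we quote is the spectral theorem for real symmetric matrices, which in particular gives each positive definite matrix a positive definite square root.
\item We show that the same proof covers other penalties, including the shifted volume $\prod_i(\sigma_i+\eta)$ used in practice and the $L_1$ penalty $\sum_i\sigma_i$ (Corollary~\ref{cor:concave}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:theory} contains the proof. Section~\ref{sec:general} treats other penalties. Section~\ref{sec:related} compares the proof with earlier work and credits its ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Linear Least Volume Problems}
\label{sec:problem}

Take samples $x_1,\dots,x_n\in\mathbb R^d$ with mean $\bar x$. Let $X$ be the \emph{centered} data matrix with columns $(x_k-\bar x)/\sqrt{n-1}$, so that the data covariance is $C=XX^\top$. Denote the eigenvalues of $C$ by $\lambda_1\ge\dots\ge\lambda_d$ and the latent dimension by $m$. The following is in force throughout.

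\begin{assumption}
\label{asp:rank}
$\rank X\ge m$.
\end{assumption}

For an encoder $e(x)=Ax+a$ and a decoder $g(z)=Bz+b$, with $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{d\times m}$, we have
\[
\sum_k\|g(e(x_k))-x_k\|^2=(n-1)\,\|X-BAX\|_F^2+n\,\|g(e(\bar x))-\bar x\|^2 .
\]
The choice of $b$ removes the last term, and neither bias affects the latent variances or the Lipschitz constant. The problem therefore concerns only the pair $(A,B)$. Its \emph{error}, \emph{latent covariance} and \emph{latent standard deviations} are
\[
J(A,B)=\|X-BAX\|_F^2,\qquad S=ACA^\top,\qquad \sigma_i=\sqrt{S_{ii}},
\]
and its \emph{volume} is $\prod_i\sigma_i$.

\begin{definition}[Linear LV Problem]
A pair $(A,B)$ is \emph{admissible} if its decoder is 1-Lipschitz, that is, if $I-B^\top B$ is positive semidefinite. A \emph{best fit} is an admissible pair of least error. An \emph{LV solution} is a best fit of least volume.
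\end{definition}

Every pair becomes admissible after a rescaling $(cA,B/c)$, so best fits also minimize the error among all pairs. If $Q$ has orthonormal columns $q_1,\dots,q_m$, then expanding the square gives, for any $A$,
\begin{equation}
\label{eq:pyth}
J(A,Q)=\tr C-\sum_{i=1}^m q_i^\top Cq_i+\|AX-Q^\top X\|_F^2 .
\end{equation}

\section{Theoretical Analysis of Linear Least Volume}
\label{sec:theory}

We first show that minimizing the volume makes the decoder an isometry. After that, only the choice of an orthonormal frame remains, and rotations settle it.

\subsection{Why Is the Decoder an Isometry?}

A best fit cannot waste a latent dimension.

\begin{lemma}
\label{lem:rank}
Every best fit has $\rank(BAX)=m$. In particular, $B^\top B$ and $S$ are positive definite.
\end{lemma}
\begin{proof}
Otherwise the column space of $BAX$ has dimension less than $m$, so it misses some column $x$ of $X$. Choose an $m$-dimensional subspace containing both this column space and $x$, and let the columns of $Q$ be an orthonormal basis of it. The admissible pair $(Q^\top,Q)$ sends each column of $X$ to its nearest point in the subspace. Hence it reconstructs every column at least as well as $(A,B)$, and $x$ strictly better, a contradiction.
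\end{proof}

Any slack in the Lipschitz constraint can now be spent on shrinking the latent code. The point is that this can be done without increasing a single latent variance.

\begin{lemma}
\label{lem:iso}
If a best fit has $B^\top B\ne I$, then there is a best fit whose decoder has orthonormal columns, and in which no $\sigma_i$ is larger and some $\sigma_i$ is smaller. In particular, it has smaller volume.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rank}, all $\sigma_i$ are positive and we can define the invertible matrix
\[
T=\bigl(S^{1/2}B^\top BS^{1/2}\bigr)^{1/2}S^{-1/2},
\qquad\text{for which}\qquad
T^\top T=B^\top B,\quad TST^\top=S^{1/2}B^\top BS^{1/2}.
\]
The pair $(TA,BT^{-1})$ has the same error as $(A,B)$. By the first identity, its decoder has orthonormal columns. By the second, its latent covariance $TST^\top$ satisfies
\[
S-TST^\top=S^{1/2}(I-B^\top B)S^{1/2}.
\]
This matrix is positive semidefinite and nonzero, so its diagonal entries are nonnegative and not all zero.
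\end{proof}

\subsection{Equivalence to PCA}

\begin{proposition}[\citealp{chen2024least}]
\label{prop:pca}
In every LV solution, the columns of $B$ are orthonormal eigenvectors of $C$ for its $m$ largest eigenvalues, these eigenvalues are the latent variances, and $AX=B^\top X$. If $X$ has full row rank, then $A=B^\top$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:iso}, the columns $b_1,\dots,b_m$ of $B$ are orthonormal. Comparing $(A,B)$ with $(B^\top,B)$ in (\ref{eq:pyth}) gives $AX=B^\top X$, hence $A=B^\top$ if $X$ has full row rank.

Extend the columns to any orthonormal basis $b_1,\dots,b_d$ and put $c_{ij}=b_i^\top Cb_j$. Then $\sigma_i^2=c_{ii}$ for $i\le m$. By Lemma~\ref{lem:rank}, we may number the latent coordinates so that $c_{11}\ge\dots\ge c_{mm}>0$. Fix $i\le m$ and $j>i$, and rotate
\[
(b_i,\,b_j)\ \longmapsto\ (b_i\cos t+b_j\sin t,\ \ b_j\cos t-b_i\sin t).
\]
This adds
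\[
\delta(t)=c_{ij}\sin 2t+(c_{jj}-c_{ii})\sin^2t
\]
to $c_{ii}$, subtracts it from $c_{jj}$, and fixes the other diagonal entries. Let $Q$ consist of the first $m$ vectors of the rotated basis. If $\delta=\delta(t)$ were positive, then $(Q^\top,Q)$ would beat $(A,B)$:
\begin{itemize}
\item For $j>m$, its error is smaller by $\delta$, by (\ref{eq:pyth}).
\item For $j\le m$, its error is the same and its volume is smaller, since $(c_{ii}+\delta)(c_{jj}-\delta)<c_{ii}c_{jj}$.
\end{itemize}
Thus $\delta(t)\le0=\delta(0)$ for all $t$. From $\delta'(0)=0$ and $\delta(\pi/2)\le0$ we get
\[
c_{ij}=0\quad\text{and}\quad c_{jj}\le c_{ii}\qquad(i\le m,\ j>i).
\]
As $C$ is symmetric, the equalities say that $Cb_i=\sigma_i^2b_i$ for $i\le m$. The remaining eigenvalues of $C$, if any, have unit eigenvectors orthogonal to $b_1,\dots,b_m$. Any such vector can be chosen as $b_{m+1}$, so the inequalities show that its eigenvalue is at most $\sigma_m^2$.
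\end{proof}

\begin{remark}
Rank conditions refer to the centered data, as in the original proof, which centers at the outset. This reading is necessary. The samples $(\pm1,1)$ span $\mathbb R^2$, yet for $m=2$ the choice $A=B=\diag(1,0)$, $a=0$, $b=(0,1)^\top$ has zero error and zero volume.
\end{remark}

\begin{remark}
The volume preorder of \citet[\S2.3]{chen2024least} compares the number of nonzero $\sigma_i$ before their product. By Lemma~\ref{lem:rank} that number is $m$ for every best fit, so the preorder gives the same solutions. For $K$-Lipschitz decoders, apply the proposition to $(KA,B/K)$: the principal components are then the columns of $B/K$, and the latent variances are $\lambda_1/K^2,\dots,\lambda_m/K^2$.
\end{remark}

\subsection{Is Every PCA Autoencoder a Solution?}

The proof of the theorem is complete. We add that the minimum is attained and that the converse holds.

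\begin{corollary}
\label{cor:converse}
LV solutions exist, and they are exactly the pairs described in Proposition~\ref{prop:pca}.
\end{corollary}
\begin{proof}
Among the pairs $(Q^\top,Q)$ with $Q^\top Q=I$, those of least error form a nonempty compact set $\mathcal F$. Given any $(A,B)$, choose such a $Q$ whose column space contains that of $B$. Then $J(A,B)=J(Q^\top BA,Q)\ge J(Q^\top,Q)$ by (\ref{eq:pyth}), so $\mathcal F$ consists of best fits. By Lemma~\ref{lem:iso} and (\ref{eq:pyth}), every best fit has at least the volume of some member of $\mathcal F$. A member of least volume is therefore an LV solution. By Proposition~\ref{prop:pca} it is one of the described pairs, and these all have the same error $\sum_{i>m}\lambda_i$ and the same latent variances up to order.
\end{proof}

\section{Generalization to Concave Penalties}
\label{sec:general}

The proof never compares the volume with a determinant, so the product form of the penalty is inessential.

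\begin{corollary}
\label{cor:concave}
Proposition~\ref{prop:pca} and Corollary~\ref{cor:converse} remain true if the volume is replaced by $\sum_i f(\sigma_i^2)$, where $f:(0,\infty)\to\mathbb R$ is strictly increasing and strictly concave.
\end{corollary}
\begin{proof}
The penalty is evaluated only at best fits, whose variances are positive by Lemma~\ref{lem:rank}. We used three of its properties. It decreases under the replacement in Lemma~\ref{lem:iso}, because $f$ is strictly increasing. It decreases when $\delta>0$ is moved from a variance $c_{jj}$ to a variance $c_{ii}\ge c_{jj}$, because strict concavity gives $f(c_{ii}+\delta)+f(c_{jj}-\delta)<f(c_{ii})+f(c_{jj})$. It is continuous on $\mathcal F$, because a concave function on an open interval is continuous.
\end{proof}

Taking $f(s)=\log(\sqrt s+\eta)$ with $\eta\ge0$ covers the na\"ive volume penalty of \citet[\S5.1]{chen2024least}, and $f(s)=\sqrt s$ covers the $L_1$ penalty. In the linear constrained problem, all these penalties thus have the same solutions. Strict concavity cannot be dropped, since for $f(s)=s$ the penalty is invariant under latent rotations.

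\section{Related Works}
\label{sec:related}

Proposition~\ref{prop:pca} is due to \citet{chen2024least}, whose paper extends \citet{chen2024compressing}. We know of no other earlier proof. Theirs can be condensed by quoting the classical description of optimal linear autoencoders \citep{eckart1936,bourlard1988,baldi1989} together with Hadamard's inequality, but the work then sits in those results and their equality cases. Table~\ref{tab:compare} shows what replaces each ingredient here. Three separate stages of the original argument become the single inequality $\delta(t)\le0$.

\begin{table}[hbt]
\centering
\small
\caption{Comparison of the Two Proofs}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{chen2024least} & This paper\\
\midrule
Full rank & Eckart--Young theorem (quoted) & Adjoin one sample\\
Isometric decoder & SVD, pseudoinverse, determinant bound & One change of coordinates\\
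Principal subspace & Minimum-error form of PCA (quoted) & One rotation\\
Uncorrelated codes & Hadamard's inequality, via Cholesky & The same rotation\\
Individual eigenvectors & Induction over eigenspaces & The same rotation\\
\bottomrule
\end{tabular}
\end{table}

Our tools are classical. Diagonalization by plane rotations goes back to \citet{jacobi1846}, and \citet{bao2020} rotate pairs of latent coordinates in their analysis of non-uniform weight decay. The matrix $BT^{-1}$ in Lemma~\ref{lem:iso} is the isometric factor in the polar decomposition of $BS^{1/2}$. What we add is the order of the argument: using this factor first removes the Lipschitz constraint before anything is known about the principal subspace, so that one rotation can serve both objectives.

For transforms that are orthogonal by assumption, the optimality of PCA for the product of variances is standard in transform coding \citep{huang1963}. \citet{akkarakaran2001} prove it for concave objectives by majorization. Corollary~\ref{cor:concave} is a counterpart of their result in which the decoder is only assumed to be 1-Lipschitz. Other objectives that favor principal directions include those of variational autoencoders \citep{rolinek2019}, weight decay \citep{kunin2019,bao2020}, and weighted latent variances under an isometry constraint \citep{zhan2026}.

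\section{Conclusion}
\label{sec:conclusion}

Least Volume recovers PCA because of two properties of the volume:
\begin{itemize}
\item It increases with each latent variance, which forces a 1-Lipschitz decoder to be an isometry.
\item It decreases when variance moves from a smaller coordinate to a larger one, which forces the axes of that isometry to be eigenvectors.
\end{itemize}
Like the original theorem, our results concern global solutions of the linear problem with the error minimized exactly. They make no claim about nonlinear autoencoders, training dynamics, or weighted sums of error and volume.

\end{document}
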